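\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tool}{\texttt{SL-SAM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A Short Convergence Proof for Sparse Layer Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse layer sharpness-aware minimization (\tool) perturbs a random subset of layers and updates them with AdamW. Cheng et al.\ state that its average $\ell_1$ gradient norm is $\cO(\sqrt d/T^{1/4}+\sqrt{d/T})$. That statement is false as printed. We prove the rate under two further conditions, one on the perturbation radius and one on the initial point, and we show that neither condition can be relaxed. The proof is self-contained and consists of two telescoping sums and one descent inequality. Its key step is to charge the change in the weight decay term to the steps already taken. This removes the need to bound either the AdamW update or the iterates, and it works for every second-moment coefficient $\beta_2\in[0,1)$. For a fixed radius, the same proof gives convergence to a neighborhood whose size has the optimal order in the radius.
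\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{harpness-aware} minimization (SAM) \cite{foret} looks for flat minima by evaluating the gradient at a perturbed point, so each iteration needs two backward passes. Cheng et al.\ \cite{cheng} proposed \tool\ to lower this cost. A bandit rule picks a few layers, and only these layers are perturbed and then updated by AdamW \cite{adamw}. The main theorem of \cite{cheng} asserts that, after $T$ iterations in dimension $d$,
\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_1=\cO\bigg(\frac{\sqrt d}{T^{1/4}}+\sqrt{\frac dT}\bigg).
\end{equation}

The argument given there has five lemmas. Three of them are taken or adapted from the AdamW analysis of Li, Dong and Lin \cite{li}, and the last part of the proof is also left to that paper. This leads us to ask:
\begin{center}
\textit{When does \eqref{rate} hold, and how little is needed to prove it?}
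\end{center}

The theorem cannot be proved exactly as printed. It allows a fixed perturbation radius $\rho$, for which the algorithm can stay at a nonstationary point forever. It also allows $\|x_1\|_\infty=\cO(T/d)$, for which weight decay can make the left side of \eqref{rate} diverge. We prove an explicit bound that accounts for both effects.

The paper makes three contributions.
\begin{itemize}
\item \textbf{A Short, Complete Proof:} Theorem~\ref{thm:main} follows from two elementary lemmas. No earlier convergence result is invoked.
\item \textbf{The Whole Range of $\beta_2$:} The proof covers all $\beta_2\in[0,1)$, and hence the range $\beta_2\le\sqrt{\beta_1}$ claimed in \cite{cheng}. With weight decay, the theorem of \cite{li} requires $\beta_1\le\beta_2\le\sqrt{\beta_1}$.
\item \textbf{Necessary Corrections:} Corollary~\ref{cor:rate} obtains \eqref{rate} under two added conditions. Theorem~\ref{thm:lower} shows that both are forced.
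\end{itemize}

\section{Related Work}

\subsection{Convergence of SAM}
Proofs that normalized stochastic SAM approaches a stationary point typically use a small or decreasing radius \cite{mi,sun}. Si and Yun \cite{si} showed that a constant radius leaves an unavoidable error when the base optimizer is gradient descent or SGD. Adly and Le \cite{adly} computed this error for a family of deterministic variants. Our first counterexample adapts the sinusoidal example of \cite{si} to layerwise perturbations and AdamW.

\subsection{Analyses of Adam and AdamW}
The closest work is that of Li, Dong and Lin \cite{li}, who prove \eqref{rate} for AdamW with unbiased gradients and no layer sampling. They later treated Shampoo with weight decay under the same restriction on $\beta_2$ \cite{shampoo}. We keep three of their ideas: completing a square in the descent inequality, paying for the momentum error with squared step lengths, and passing to the $\ell_1$ norm by Cauchy--Schwarz.

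Our two lemmas are also versions of known tools. Lemma~\ref{lem:b} bounds the sum of the denominators by a weighted sum of squared gradients, as in \cite{wang,li}. Lemma~\ref{lem:e} is the usual moving-average estimate \cite{guo,li}, with bias and variance separated as in the study of biased SGD \cite{stich}. The new ingredient is the treatment of weight decay.

\section{Methodology}
We first recall the algorithm, then explain the idea of the proof, and finally state the results. All proofs are in the Appendix.

\subsection{Preliminary: The \tool\ Algorithm}
The objective is $f(x)=\E_\xi f(x,\xi)$ on $\mathbb R^d$. It has a finite lower bound $f^*$, and $\Delta=f(x_1)-f^*>0$. The coordinates are partitioned into $N$ layers. We use $l$ for a layer, $i$ for a coordinate, and $\|\cdot\|$ for the Euclidean norm. Starting from a given $x_1$ and $m_0=v_0=0$, iteration $t$ of \cite[Algorithm~1]{cheng} has three steps.

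\textbf{Step 1: Sampling.} Draw a set $S_t$ of active layers that contains layer $l$ with probability $p_{t,l}$. Then draw an independent sample $\xi_t$.

\textbf{Step 2: Sparse Update.} Let $r_t=\nabla f(x_t,\xi_t)$. Put $w_{t,l}=\rho\, r_{t,l}/\|r_{t,l}\|$ if $l\in S_t$ and $r_{t,l}\ne0$, and $w_{t,l}=0$ otherwise. Let $g_t=\nabla f(x_t+w_t,\xi_t)$. On every active coordinate, set
\begin{align*}
m_{t,i}&=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i},\\
v_{t,i}&=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2,\\
x_{t+1,i}&=x_{t,i}-\eta\,\frac{m_{t,i}}{\sqrt{v_{t,i}+\epsilon}}-\eta\lambda x_{t,i}.
\end{align*}
The other coordinates of $m$, $v$ and $x$ are frozen.

\textbf{Step 3: New Probabilities.} A bandit rule computes $p_{t+1}$ from the history. We use only two properties of this rule: for all $t$, $p_{t,l}\ge p_{\min}>0$ and $\sum_lp_{t,l}=s$.

\subsection{Motivation}
Weight decay adds $\lambda x_t$ to the search direction. In \cite{cheng,li} this term is controlled by bounding $m_{t,i}^2/v_{t,i}$ and then confining every trajectory to a box. For small $\beta_2$ the ratio is unbounded: take $\beta_2=0<\beta_1$, $g_{1,i}=1$ and $g_{2,i}$ close to zero.

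We write instead
\[
\lambda x_t=\lambda x_1+\lambda(x_t-x_1).
\]
The first part is small by hypothesis. The second is a multiple of the sum of past steps, and the descent inequality already controls the sum of their squares. The proof therefore rests on one principle:
\begin{center}
\fbox{\parbox{0.88\columnwidth}{\centering\itshape The steps that move the iterate also pay for the change in its weight decay.}}
\end{center}

\textbf{Comparison with Prior Works:} The proof in \cite{cheng}, together with the parts of \cite{li} on which it relies, uses a ratio bound, a confinement lemma, a surrogate second moment, and a potential that contains the momentum error. We need none of these. Layer sampling adds almost no work, because we sum only over active coordinates. Both moment recursions then telescope, and $p_{\min}$ appears only in the last line.

\subsection{Theoretical Analysis}
The two assumptions are those of \cite{cheng}.

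\begin{assumption}[Coordinate-wise smoothness]\label{as:smooth}
Each $f(\cdot,\xi)$ is differentiable, and for all $x,y$ and $i$,
\[
|\nabla_if(x,\xi)-\nabla_if(y,\xi)|\le L|x_i-y_i|.
\]
\end{assumption}

\begin{assumption}[Coordinate-wise variance]\label{as:var}
There are constants $\sigma_i>0$ such that, for all $x$ and $i$,
\[
\E|\nabla_if(x,\xi)-\nabla_if(x)|^2\le\sigma_i^2.
\]
Write $\sigma_s^2=\sum_i\sigma_i^2$.
\end{assumption}

We also use the parameters of \cite{cheng}. For $\gamma\in(0,1]$ and $c\in(0,1/2]$, let
\begin{equation}\label{params}
\begin{gathered}
\hat\sigma^2=\max\Big\{4\sigma_s^2+12d\rho^2L^2,\ \frac{L\Delta}{\gamma^2T}\Big\},\quad
\epsilon=\frac{\hat\sigma^2}{d},\\
1-\sqrt{\beta_1}=a:=\sqrt{\frac{L\Delta}{\hat\sigma^2T}},\quad
\eta=c\sqrt{\frac{\Delta}{dLT}}.
\end{gathered}
\end{equation}
In \cite{cheng} the step size is written as $\cO(1/\sqrt{dT})$. This has to be read as an exact order, since $\eta=0$ makes no progress, and the proof there also limits its constant. The choice in \cite{li} is $c=1/2$.

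\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, and choose the parameters by \eqref{params}. Let $\rho\ge0$ and $\beta_2\in[0,1)$ be arbitrary. Suppose that $\lambda\ge0$ satisfies $\omega:=\lambda\|x_1\|_\infty\le1/4$ and $\eta\lambda T\le1/8$. Then
\begin{equation}\label{main}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_1\le\frac{\sqrt d\,\hat\sigma}{p_{\min}}\big(8\sqrt\tau+32\tau\big),
\end{equation}
where
\begin{align*}
\tau&=\exp(\kappa)\Big(\frac ac+\frac{sL^2\rho^2}{\hat\sigma^2}+\omega^2\Big),\\
\kappa&=\lambda\Big(\frac{T^3\Delta^3}{d^2L\hat\sigma^2}\Big)^{1/4}.
\end{align*}
\end{theorem}

As in \eqref{rate}, the $\cO$-notation below hides the problem constants. These are $L$, $\Delta$, $c$, $p_{\min}$, $\sigma_s$ and an upper bound on $\hat\sigma$. There is no other hidden dependence on $d$ or $T$.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Take the parameters \eqref{params}, any $\beta_2\in[0,1)$, and any $0\le\lambda=\cO(\sqrt d/(T^3\hat\sigma^2)^{1/4})$. If
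\begin{equation}\label{extra}
\sqrt s\,\rho=\cO(T^{-1/4}),\qquad \lambda\|x_1\|_\infty=\cO(T^{-1/4}),
\end{equation}
then \tool\ satisfies \eqref{rate}. The second condition holds automatically when $\|x_1\|_\infty=\cO(\sqrt{T/d})$.
\end{corollary}

The next theorem shows that \eqref{extra} cannot be weakened. Its examples have no noise, so they satisfy Assumption~\ref{as:var} with any $\sigma_i>0$.

\begin{theorem}\label{thm:lower}
Let $\beta_1,\beta_2\in[0,1)$, $\eta,\epsilon>0$ and $\lambda\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that the layers have equal size, $\rho>0$ and $\Delta\ge NL\rho^2$. There is an $f$, depending only on $d,N,L,\rho,\Delta$, that satisfies Assumption~\ref{as:smooth} and $f(0)-\inf f=\Delta$, such that from $x_1=0$,
\[
\|\nabla f(x_t)\|_1\ge\tfrac2\pi L\rho\sqrt{dN}\quad\text{for all }t.
\]
\item[(b)] Let $d=N=s=1$, $x_1\ge0$ and $f(x)=\frac12(x-x_1-1)^2$, so that $L=1$ and $\Delta=1/2$. Then
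\[
\rho+\frac1T\sum_{t=1}^T|f'(x_t)|\ge\frac{\eta(T-1)\,\lambda x_1}{2+2\eta T(\lambda+\epsilon^{-1/2})}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) refutes \cite[Theorem~1]{cheng} for every fixed $\rho>0$. Since $s\le N$, it also forces the first condition in \eqref{extra}, and it shows that the term of order $\rho$ in \eqref{main} is needed. With the parameters of Corollary~\ref{cor:rate}, the bound in (b) is $\Omega(\lambda x_1)$, which then forces the second condition. For example, \cite{cheng} permits $x_1=T$ and $\lambda=\Theta(T^{-3/4})$, and the average gradient is then $\Omega(T^{1/4})$. The printed $\cO(T/d)$ may be a misprint for the $\cO(\sqrt{T/d})$ of \cite{li}.
\end{remark}

\begin{remark}
The need for a small radius is obscured in \cite[Lemma~5]{cheng}, which applies Young's inequality to the whole error $g_t-\nabla f(x_t)$. The weight $\theta$ used there satisfies $\theta(1-\beta_1)\ge4/5$. The resulting noise term thus lacks the small factor $1-\beta_1$ on which the argument of \cite{li} depends.
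\end{remark}

\section{Extension: Small Noise and Coupled Layers}
Two features of Theorem~\ref{thm:main} can be improved by changing a few lines of its proof. First, $\kappa$ grows if the noise level $\hat\sigma$ is sent to zero. In the range of $\beta_2$ treated by \cite{li}, this factor can be removed. Second, Assumption~\ref{as:smooth} forces the loss to be a sum of functions of single coordinates. Ordinary smoothness suffices if the step size is smaller.

\begin{corollary}\label{cor:ext}
Theorem~\ref{thm:main} has the following variants.
\begin{enumerate}
\item[(a)] Suppose that $\beta_1\le\beta_2\le\sqrt{\beta_1}$. Replace the two conditions on $\lambda$ by $\omega:=\lambda(\|x_1\|_\infty+\sqrt2\,\eta T)\le1/4$. Then \eqref{main} holds with $\kappa=0$.
\item[(b)] Replace Assumption~\ref{as:smooth} by the condition $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L\|x-y\|$, and let $c\le p_{\min}/6$. Then \eqref{main} holds with $2\tau/p_{\min}$ in place of $\tau$.
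\end{enumerate}
\end{corollary}

\section{Conclusion}
The rate claimed for \tool\ holds once the radius and the initial weight decay are $\cO(T^{-1/4})$ in the sense of \eqref{extra}, and it can fail otherwise. Measuring weight decay from the initial point reduces the proof to two telescoping sums and a descent inequality, with no restriction on $\beta_2$.

\newpage
\onecolumn
\appendices
\section{Detailed Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Notation.} Operations on vectors are coordinate-wise. Put
\[
G_t=\nabla f(x_t),\qquad b_t=\sqrt{v_t+\epsilon},\qquad \zeta_t=g_t-G_t,\qquad e_t=m_t-G_t,\qquad \delta_t=(x_t-x_{t+1})/\eta.
\]
Let $I_t$ be the set of active coordinates, so that $\delta_t$ vanishes outside $I_t$. For $0\le n\le T$, write
\[
[X]_n=\E\sum_{t=1}^n\sum_{i\in I_t}X_{t,i},\qquad A_n=[G^2/b]_n,\qquad D_n=[\delta^2]_n.
\]
All expectations below are finite. Indeed, $b_t\ge\sqrt\epsilon$ and the gradients are Lipschitz, so $x_t$, $g_t$ and $m_t$ are square integrable by induction. The choices \eqref{params} give $0<a\le1$, $1-\beta_1\le2a$, and
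\begin{equation}\label{ids}
R:=T\sqrt d\,\hat\sigma=dT\sqrt\epsilon=\frac{T\hat\sigma^2}{\sqrt\epsilon},\qquad L\eta=ca\sqrt\epsilon,\qquad \frac\Delta\eta=\frac{aR}c.
\end{equation}
The function $f$ is $L$-smooth, and a gradient step with step size $1/L$ shows that $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$.

Let $\E_t$ denote expectation over $\xi_t$, given the past and $S_t$. Since $\E_tr_t=G_t$, the bias is $\mu_t:=\E_t\zeta_t=\E_t(g_t-r_t)$. Assumption~\ref{as:smooth} gives $\|g_t-r_t\|^2\le L^2\rho^2|S_t|$, and $\E|S_t|=s\le d$. With Assumption~\ref{as:var}, we obtain
\begin{equation}\label{noise}
[\mu^2]_n\le TsL^2\rho^2,\qquad [\zeta^2]_n\le2T(\sigma_s^2+sL^2\rho^2)\le T\hat\sigma^2/2.
\end{equation}

\begin{lemma}\label{lem:b}
For $0\le n\le T$, we have $[b]_n\le4(A_n+R)$.
\end{lemma}
\begin{proof}
Fix a coordinate, omit its index, and let $q=\sqrt{\beta_2}$. At an active step, $b_t^2=q^2b_{t-1}^2+(1-q^2)(g_t^2+\epsilon)$, and so $qb_{t-1}\le b_t$. Dividing by $b_t$ gives $b_t\le qb_{t-1}+2(1-q)(g_t^2+\epsilon)/b_t$, that is,
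\[
b_t\le\frac q{1-q}(b_{t-1}-b_t)+\frac{2(g_t^2+\epsilon)}{b_t}.
\]
At a frozen step $b_t=b_{t-1}$. Hence the differences at the active steps sum to $b_0-b_n\le0$. Using $g^2\le2G^2+2\zeta^2$, \eqref{ids} and \eqref{noise}, we get
\[
[b]_n\le4A_n+4[\zeta^2]_n/\sqrt\epsilon+2dT\sqrt\epsilon\le4A_n+4R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:e}
For $0\le n\le T$, we have $[e^2]_n\le4aT\hat\sigma^2+2TsL^2\rho^2+\beta_1c^2\epsilon D_n$.
\end{lemma}
\begin{proof}
Let $y_t=m_{t-1}-G_t$ and fix a coordinate. At a frozen step, $y_{t+1}=y_t$ by Assumption~\ref{as:smooth}. At an active step,
\[
e_t=\beta_1y_t+(1-\beta_1)\zeta_t,\qquad |y_{t+1}|\le|e_t|+L\eta|\delta_t|=|e_t|+ca\sqrt\epsilon\,|\delta_t|.
\]
Split $\E_te_t^2$ into squared mean and variance, and multiply the second relation by $\sqrt{\beta_1}=1-a$. Convexity of the square then gives
\begin{equation}\label{two}
\E_te_t^2\le\beta_1y_t^2+2a\mu_t^2+4a^2\E_t\zeta_t^2,\qquad
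\beta_1y_{t+1}^2\le(1-a)e_t^2+a\beta_1c^2\epsilon\,\delta_t^2.
\end{equation}
Add these inequalities, sum over all coordinates and their active steps, and take expectations. The terms in $y$ telescope from $y_1=-G_1$, leaving
\[
a[e^2]_n\le\|G_1\|^2+2a[\mu^2]_n+4a^2[\zeta^2]_n+a\beta_1c^2\epsilon D_n.
\]
The claim follows from \eqref{noise} and $\|G_1\|^2\le2L\Delta=2a^2T\hat\sigma^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $h_t=\lambda(x_t-x_1)=-\eta\lambda\sum_{j<t}\delta_j$ and $z_t=\delta_t-h_t$. By Cauchy--Schwarz,
\begin{equation}\label{h}
\E\|h_t\|^2\le\eta^2\lambda^2TD_{t-1}.
\end{equation}
Thus $[h^2]_n\le(\eta\lambda T)^2D_n\le D_n/64$, and the triangle inequality gives $[z^2]_n\ge(7/8)^2D_n\ge\frac34D_n$. On an active coordinate we have $z=m/b+\lambda x_1$, so
\begin{equation}\label{square}
-2Gz=\frac{(e+\lambda x_1b)^2}{b}-\frac{G^2}b-bz^2\le\frac{2e^2}{\sqrt\epsilon}+2\omega^2b-\frac{G^2}b-\sqrt\epsilon\,z^2.
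\end{equation}
Smoothness gives $\frac2\eta(f(x_{t+1})-f(x_t))\le\sum_{i\in I_t}\big(-2G_{t,i}(z_{t,i}+h_{t,i})+L\eta\,\delta_{t,i}^2\big)$. Put $F_t=\E f(x_t)-f^*$. Summing over $t\le n$ and using \eqref{square} and \eqref{ids}, we find
\[
\frac2\eta F_{n+1}+A_n+\frac34\sqrt\epsilon D_n\le\frac{2aR}c+\frac2{\sqrt\epsilon}[e^2]_n+2\omega^2[b]_n+ca\sqrt\epsilon D_n+2\sum_{t=1}^n\E\big(\|G_t\|\|h_t\|\big).
\]
Insert Lemmas~\ref{lem:b} and~\ref{lem:e}, and let $\nu=a/c+sL^2\rho^2/\hat\sigma^2+\omega^2$. On the right side, the coefficient of $A_n$ is $8\omega^2\le1/2$. The coefficient of $\sqrt\epsilon D_n$ is $2\beta_1c^2+ca\le c(\beta_1+a)\le1/2$. The coefficient of $R$ is $2a/c+8a+4sL^2\rho^2/\hat\sigma^2+8\omega^2\le8\nu$. Therefore, for $0\le n\le T$,
\begin{equation}\label{phi}
\Phi_n:=\frac2\eta F_{n+1}+\frac12A_n+\frac14\sqrt\epsilon D_n\le8\nu R+2\sum_{t=1}^n\E\big(\|G_t\|\|h_t\|\big).
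\end{equation}

The last sum is controlled by $\Phi$ itself. We have $\E\|G_t\|^2\le2LF_t$, and $\Phi_{t-1}\ge(2F_tD_{t-1}\sqrt\epsilon/\eta)^{1/2}$ by the AM--GM inequality. Cauchy--Schwarz and \eqref{h} then give
\[
2\E\big(\|G_t\|\|h_t\|\big)\le2\eta\lambda\sqrt{2LTF_tD_{t-1}}\le2\eta\lambda\sqrt{caT}\,\Phi_{t-1}=2c^{3/2}\frac\kappa T\Phi_{t-1}\le\frac\kappa T\Phi_{t-1}.
\]
Induction in \eqref{phi} yields $\Phi_n\le8\nu R(1+\kappa/T)^n$, and in particular $A_T\le16\tau R$.

Finally, $G_t$ is determined before $S_t$ is drawn, and each coordinate is active with conditional probability at least $p_{\min}$. By Cauchy--Schwarz and Lemma~\ref{lem:b},
\[
p_{\min}\sum_{t=1}^T\E\|G_t\|_1\le[\,|G|\,]_T\le\sqrt{A_T[b]_T}\le2\sqrt{A_TR}+2A_T\le(8\sqrt\tau+32\tau)R.
\]
Dividing by $p_{\min}T$ proves \eqref{main}.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Since $\hat\sigma\ge2\sigma_s>0$, we have $a=\cO(T^{-1/2})$ and $\lambda=\cO(\sqrt d\,T^{-3/4})$. Hence $\kappa=\cO(1)$ and $\eta\lambda T=\cO(T^{-1/4})$. By \eqref{extra}, Theorem~\ref{thm:main} applies for all $T$ above a threshold independent of $d$, with $\tau=\cO(T^{-1/2})$. This gives \eqref{rate}. The last assertion follows from $\lambda\sqrt{T/d}=\cO(T^{-1/4})$.
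\end{proof}

\section{Proofs of the Lower Bounds and Extensions}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Let $u=\rho\sqrt{N/d}$. For $0<k\le\pi/(2u)$, define
\[
f(x,\xi)=f(x)=\frac L{k^2}\sum_{i=1}^d\cos\big(k(x_i-u)\big).
\]
This function satisfies Assumption~\ref{as:smooth}. The gap $f(0)-\inf f=dL(1+\cos ku)/k^2$ tends to infinity as $k\to0$, and it equals $4NL\rho^2/\pi^2<\Delta$ at $k=\pi/(2u)$. Choose $k$ so that the gap is $\Delta$.

At the origin, every partial derivative equals $(L/k)\sin ku\ge2Lu/\pi$. Each active coordinate is therefore perturbed by exactly $u$, and its partial derivative vanishes at the perturbed point. By induction, $m_t=0$ and $x_t=0$ for all $t$, whichever layers are sampled. Thus $\|\nabla f(x_t)\|_1\ge2dLu/\pi=\frac2\pi L\rho\sqrt{dN}$.

(b) Let $M=\rho+\frac1T\sum_t|G_t|$. Since $|g_t|\le|G_t|+\rho$, we have $\sum_{t\le T}|m_t|\le\sum_{t\le T}|g_t|\le TM$. Also $x_t=x_1+1+G_t\ge x_1-|G_t|$. Hence, for $1\le n\le T$,
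\[
|G_n|\ge x_1-x_n=\eta\sum_{t<n}\Big(\frac{m_t}{b_t}+\lambda x_t\Big)\ge\eta(n-1)\lambda x_1-\eta T(\lambda+\epsilon^{-1/2})M.
\]
Averaging over $n$ gives $M\ge\eta(T-1)\lambda x_1/2-\eta T(\lambda+\epsilon^{-1/2})M$, which is the claim.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:ext}}
\begin{proof}
(a) Here the confinement idea of \cite{li} is available. Fix a coordinate and list its active gradients up to time $t$, latest first, as $g^{(0)},g^{(1)},\dots$. By Jensen's inequality and $\beta_1\le\beta_2\le\sqrt{\beta_1}$,
\[
m_t^2\le(1-\beta_1)\sum_j\beta_1^j\big(g^{(j)}\big)^2\le\frac{1-\beta_1}{1-\beta_2}\,v_t\le2v_t.
\]
Since $\eta\lambda\le1$, it follows that $\|x_{t+1}\|_\infty\le\|x_t\|_\infty+\sqrt2\,\eta$, and so $\lambda\|x_t\|_\infty\le\omega$. In the proof of Theorem~\ref{thm:main}, take $h_t=0$ and $z_t=\delta_t$, and write $x_t$ for $x_1$ in \eqref{square}. Then \eqref{phi} reads $\Phi_n\le8\nu R$, and the final step is unchanged.

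(b) Only Lemma~\ref{lem:e} used more than ordinary smoothness. Let $\bar a=ap_{\min}/2$, so that $1-(1-\beta_1)p_{\min}\le(1-\bar a)^2$. The first inequality in \eqref{two} still holds on active coordinates, and $e_t=y_t$ on frozen ones. Since $y_t$ is determined before $S_t$ is drawn,
\[
\E\|e_t\|^2\le(1-\bar a)^2\E\|y_t\|^2+\E\sum_{i\in I_t}\big(2a\mu_{t,i}^2+4a^2\zeta_{t,i}^2\big).
\]
From $\|y_{t+1}\|\le\|e_t\|+L\eta\|\delta_t\|$ and convexity, $(1-\bar a)^2\|y_{t+1}\|^2\le(1-\bar a)\|e_t\|^2+L^2\eta^2\|\delta_t\|^2/\bar a$. Adding and telescoping as before gives
\[
[e^2]_n\le\frac2{p_{\min}}\big(4aT\hat\sigma^2+2TsL^2\rho^2\big)+\frac{4c^2\epsilon}{p_{\min}^2}D_n.
\]
In the derivation of \eqref{phi}, the coefficient of $\sqrt\epsilon D_n$ is now $8c^2/p_{\min}^2+ca\le2/9+1/6<1/2$. So \eqref{phi} holds with $2\nu/p_{\min}$ in place of $\nu$, and the rest of the proof applies unchanged.
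\end{proof}

\end{document}
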